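\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\TX}{\mathcal{T}_{\mathbf{x}}}
\newcommand{\SX}{\mathcal{S}_{\mathbf{x}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Minimax Rates for Multi-pass Stochastic Gradient Methods,\\ with and without Clipping}
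\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case learning rates of the multi-pass, mini-batch stochastic gradient method for least squares, for every regularity exponent $\zeta>0$ and capacity exponent $\gamma\in]0,1]$. Without further assumptions, the method has been known to approach the minimax rate $m^{-2\zeta/(2\zeta+\gamma)}$ only if $2\zeta+\gamma\ge1$. We prove that, once its final predictions are clipped, it attains this rate in expectation for all exponents, with no logarithmic factor and no embedding assumption. We also prove that the restriction cannot be removed for the unclipped iterates. If $2\zeta+\gamma<1$, their exact rate is $m^{-2\zeta}$, and no estimator with values in the hypothesis space does better. The same conclusions hold for batch gradient methods.
\end{abstract}

\section{Introduction}

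Stochastic gradient methods (SGM) are usually run for many passes over a training set, and it is natural to ask how much accuracy the additional passes can buy. For least squares in a Hilbert space, the question is commonly posed in terms of a regularity exponent $\zeta$ and a capacity exponent $\gamma$. With $m$ examples, the benchmark is the minimax rate $m^{-2\zeta/(2\zeta+\gamma)}$.

\citet{LR17} showed that multi-pass SGM with a universal step-size and early stopping reaches this benchmark, up to logarithmic factors, when $2\zeta+\gamma>1$. For the remaining problems, now called \emph{hard}, they obtained $m^{-2\zeta(1-\epsilon)}$. The gap can be wide: as $\gamma\to0$ the benchmark approaches $m^{-1}$, however small $\zeta$ is. Later work reduced the logarithmic factors \citep{LC20}, and recovered the benchmark on some hard problems under an additional $L^\infty$-embedding assumption \citep{PRB18}. \citet{JCO19} attained it on hard problems with a randomized and truncated form of ridge regression, and asked whether some variant of SGM can do the same.

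This paper answers that question and explains the threshold $2\zeta+\gamma=1$. We leave the iteration of \citet{LR17} unchanged and clip only its final predictions. The resulting estimator has the minimax rate for all $\zeta$ and $\gamma$, without logarithmic factors. We then show that no estimator taking values in the hypothesis space can beat $m^{-2\zeta}$ on hard problems, and that unclipped SGM has exactly this rate. Thus the threshold is real for linear predictors, and clipping removes it. Our main tool is an error decomposition that does not need the empirical covariance operator to approximate the population one. It therefore remains useful at regularization levels far below $1/m$.

Section~\ref{sec:learning} describes the setting, and Section~\ref{sec:main} states and discusses the results. Sections~\ref{sec:prelim} to~\ref{sec:total} prove the bounds for clipped predictors. Section~\ref{sec:unclipped} treats the unclipped iterates, and Section~\ref{sec:lower} the lower bounds.

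\paragraph{Notation} We write $[n]=\{1,\dots,n\}$ and $a\vee a'=\max(a,a')$. The constants hidden in $\lesssim$ depend only on the parameters $\kappa,M,R,\zeta,\gamma,c_\gamma$ introduced below, and on $\|f_H\|_\infty$ in statements that assume it finite. The constant $C_\zeta$ depends only on $\zeta$ and may change between occurrences.

\section{Learning with SGM}\label{sec:learning}

\subsection{Learning Problems}
Let $(H,\la\cdot,\cdot\ra)$ be a separable Hilbert space, and let $\rho$ be a distribution on $H\times\R$ with marginal $\rho_X$, such that $\|x\|\le\kappa$ almost surely. Kernel methods correspond to taking $x$ to be a feature vector. We observe an i.i.d.\ sample $\bz=\{(x_i,y_i)\}_{i=1}^m$, with inputs $\bx$ and outputs $\by$. The risk of a function $f$ is
\[
\cE(f)=\int (f(x)-y)^2\,d\rho(x,y).
\]
For $\omega\in H$, let $\cS\omega=\la\omega,\cdot\ra$ and $\cE(\omega)=\cE(\cS\omega)$. The excess risk of $f$ is $\cE(f)-\inf_H\cE$.

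\subsection{Stochastic Gradient Method}
\begin{alg}\label{alg}
Fix a step-size $\eta>0$ and a mini-batch size $b\in[m]$. Draw indices $\J=(j_1,j_2,\dots)$ uniformly from $[m]$, independently of each other and of $\bz$. Set $\omega_1=0$ and
\[
\omega_{k+1}=\omega_k-\frac{\eta}{b}\sum_{i=b(k-1)+1}^{bk}(\la\omega_k,x_{j_i}\ra-y_{j_i})x_{j_i},\qquad k\ge1.
\]
\end{alg}
After $t$ iterations the method has made $bt/m$ passes. We also consider the average $\bar\omega_t=\frac1t\sum_{k=1}^t\omega_{k+1}$, and the batch gradient method (GM)
\[
\nu_1=0,\qquad \nu_{k+1}=\nu_k-\frac\eta m\sum_{i=1}^m(\la\nu_k,x_i\ra-y_i)x_i .
\]
With $M$ as in Assumption~\ref{as:moment} below, the \emph{clipped predictor} associated with $\omega\in H$ is
\[
(\pi\omega)(x)=\max\{-M,\min\{M,\la\omega,x\ra\}\}.
\]
Clipping plays no part in training. Throughout, we write $\alpha=\eta\kappa^2/b$.

\section{Main Results with Discussions}\label{sec:main}

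\subsection{Assumptions}
Let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$, and view $\cS$ as an operator from $H$ to $L^2(\rho_X)$. Put $\cT=\cS^*\cS=\E[x\otimes x]$ and $\cL=\cS\cS^*$, and let $\sigma_j$ be the eigenvalues of $\cT$. Let $f_\rho(x)=\E[y|x]$, and let $f_H$ be the projection of $f_\rho$ onto the closure of $\cS H$. Then
\[
\cE(f)-\cE(f_\rho)=\|f-f_\rho\|_\rho^2,\qquad \cE(\omega)-\inf_H\cE=\|\cS\omega-f_H\|_\rho^2,\qquad \E[(y-f_H(x))x]=0 .
\]

\begin{as}\label{as:moment}
For some $M>0$, $\E[y^2|x]\le M^2$ almost surely.
\end{as}
\begin{as}\label{as:source}
For some $\zeta,R>0$, $f_H=\cL^\zeta g$ with $\|g\|_\rho\le R$.
\end{as}
\begin{as}\label{as:capacity}
For some $\gamma\in]0,1]$ and $c_\gamma>0$, $\cN(\lambda):=\sum_j\sigma_j/(\sigma_j+\lambda)\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.
\end{as}
The last two assumptions are those of \citet{LR17}. The first is weaker than theirs, which involves all conditional moments of $y$. We will also use $\cD(\lambda)=\sum_j\log(1+\sigma_j/\lambda)$. It satisfies
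\begin{equation}\label{eq:D}
\cN(\lambda)\le\cD(\lambda)=\int_\lambda^\infty\cN(s)\frac{ds}{s}\le\frac{c_\gamma}{\gamma}\lambda^{-\gamma},
\end{equation}
where only the last step uses Assumption~\ref{as:capacity}.

\subsection{Optimal Rates for SGM and Batch GM: Simplified Versions}

\begin{cor}[SGM]\label{cor:sgm}
Under Assumptions~\ref{as:moment}--\ref{as:capacity}, take any $b\in[m]$, $\eta=b/(2\kappa^2m)$ and $t=\lceil pm/b\rceil$. The following holds for $m\ge m_0(\zeta,\gamma)$.\\
1) If $p=m^{1/(2\zeta+\gamma)}$, then
\begin{equation}\label{eq:rate1}
\E\,\cE(\pi\omega_{t+1})-\inf_H\cE\lesssim m^{-\frac{2\zeta}{2\zeta+\gamma}}.
\end{equation}
2) If $p=m^{1/((2\zeta+\gamma)\vee1)}$ and $\|f_H\|_\infty<\infty$, then
\begin{equation}\label{eq:rate2}
\E\,\cE(\omega_{t+1})-\inf_H\cE\lesssim m^{-\frac{2\zeta}{(2\zeta+\gamma)\vee1}}.
\end{equation}
If $\dim H=\infty$, then in the worst case over these assumptions no estimator improves on the order of \eqref{eq:rate1}, and no $H$-valued estimator improves on that of \eqref{eq:rate2}.
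\end{cor}

\begin{cor}[Batch GM]\label{cor:gm}
Under the same hypotheses, both bounds hold for $\nu_{t+1}$ in place of $\omega_{t+1}$, with $\eta=1/(2\kappa^2)$ and $t=\lceil p\rceil$.
\end{cor}

The choices $b=1$ and $b=\sqrt m$ give the two universal step-sizes of \citet{LR17}. As an example, let $\zeta=\gamma=1/10$. The rate is then $m^{-2/3}$ with clipping and $m^{-1/5}$ without it.

\subsection{Main Results for Clipped SGM}
Our main theorem starts from an oracle inequality with leading constant one, which needs no regularity or capacity assumption.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:moment}, let $m,t\ge1$, $\lambda=1/(\eta t)$ and
\begin{equation}\label{eq:step}
\eta\kappa^2\le1,\qquad \alpha(1+\log t)\le1/2 .
\end{equation}
Then
\begin{equation}\label{eq:oracle}
\E\,\cE(\pi\omega_{t+1})\le\inf_{w\in H}\Big\{\cE(w)+\frac54\lambda\|w\|^2\Big\}+3605\,M^2\frac{\cD(\lambda)}{m}+15M^2\alpha .
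\end{equation}
If Assumptions~\ref{as:source} and~\ref{as:capacity} also hold, with any $\zeta>0$ and $\gamma\in]0,1]$, then
\begin{equation}\label{eq:main}
\E\,\cE(\pi\omega_{t+1})-\inf_H\cE\lesssim(\eta t)^{-2\zeta}+\frac{1+(\eta t)^\gamma}{m}+\frac\eta b .
\end{equation}
\end{thm}
The essential point is that $\eta t$ may be much larger than $m$, as it must be on hard problems. The theorem requires neither $f_H=f_\rho$ nor a bound on $\|f_H\|_\infty$. We have not optimized the numerical constants.

Averaging allows a constant step-size with $b=1$, and hence fewer passes.

\begin{thm}\label{thm:avg}
Under Assumptions~\ref{as:moment}--\ref{as:capacity}, let $\zeta\le1/2$, $\|f_H\|_\infty<\infty$, $\eta\kappa^2\le1$ and $\alpha\le10^{-3}$. Then for all $m,t\ge1$,
\[
\E\,\cE(\pi\bar\omega_t)-\inf_H\cE\lesssim(\eta t)^{-2\zeta}+(\eta t)^\gamma\Big(\frac1m+\frac1{bt}\Big).
\]
\end{thm}
For $2\zeta+\gamma\le1$, take $b=1$, $\eta=10^{-3}\kappa^{-2}$ and $t=\lceil m^{1/(2\zeta+\gamma)}\rceil\ge m$. This gives the rate \eqref{eq:rate1} after about $m^{(1-2\zeta-\gamma)/(2\zeta+\gamma)}$ passes.

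\subsection{Main Results for Unclipped SGM}

\begin{thm}\label{thm:unclipped}
Under Assumptions~\ref{as:moment}--\ref{as:capacity} and \eqref{eq:step}, let $\|f_H\|_\infty<\infty$, $\eta\kappa^2\le1/2$ and $\eta\kappa^2t\le m$. Then
\[
\E\,\cE(\omega_{t+1})-\inf_H\cE\lesssim(\eta t)^{-2\zeta}+\frac{1+(\eta t)^\gamma}{m}+\frac\eta b\Big(1+\frac{\eta t\log m}{m}\Big).
\]
\end{thm}
Boundedness of $f_H$ is automatic when $\zeta\ge1/2$. Theorems~\ref{thm:main} and~\ref{thm:unclipped} also hold for batch GM, without the condition on $\alpha$ and without the last term of each bound.

\subsection{Lower Bounds}
Let $\dim H=\infty$ and fix $\kappa,M,R,\zeta,\gamma,c_\gamma$. Let $\cP$ be the set of distributions with $\|x\|\le\kappa$, $|y|\le M$ and $f_H=f_\rho$ that satisfy Assumptions~\ref{as:source} and~\ref{as:capacity}. For $\mu\in]0,1]$, let $\cP_\mu$ consist of those that also satisfy the embedding condition
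\begin{equation}\label{eq:emb}
\|\cT^{(\mu-1)/2}x\|\le\kappa^\mu\quad\text{almost surely}.
\end{equation}
In particular, $\cP_1=\cP$. Estimators are functions of $\bz$ and may be randomized.

\begin{thm}\label{thm:lower}
The following holds for all $m\ge1$, with $c>0$ depending only on the fixed parameters and $\mu$.\\
1) Every estimator $\hat f$ satisfies $\sup_{\rho\in\cP}\{\E\,\cE(\hat f)-\inf_H\cE\}\ge c\,m^{-2\zeta/(2\zeta+\gamma)}$.\\
2) If $2\zeta\le\mu$, every $H$-valued estimator $\hat\omega$ satisfies $\sup_{\rho\in\cP_\mu}\{\E\,\cE(\hat\omega)-\inf_H\cE\}\ge c\,m^{-2\zeta/\mu}$.\\
3) If $2\zeta\le\mu$, there is a noiseless $\rho\in\cP_\mu$, independent of $m$, such that with probability at least $1/2$,
\[
\cE(\omega)-\inf_H\cE\ge\frac{c\,m^{-2\zeta/\mu}}{\log^2(2m)}\qquad\text{for all }\omega\in\operatorname{span}\{x_1,\dots,x_m\}.
\]
\end{thm}
Part 1 is of a classical type \citep{CD07,SHS09}, and is included to cover all exponents with bounded outputs. Parts 2 and 3 are the new statements. Part 3 applies to SGM with any step-sizes, sampling order, averaging and stopping rule, and to all spectral algorithms.

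\subsection{Discussions}
We first compare with results for the same algorithm. For $2\zeta+\gamma>1$, the bounds of \citet{LR17} exceed the minimax rate by a factor $\log^2m$ or $\log^4m$. \citet{LC20} proved \eqref{eq:rate2} with one extra factor $\log m$, under Assumption~\ref{as:moment} and with $f_H=f_\rho$. Corollary~\ref{cor:sgm} removes this factor, and \eqref{eq:rate1} improves the exponent whenever $2\zeta+\gamma<1$. The rate $m^{-2\zeta}$ itself is known for one-pass SGM; see \citet{DB16} for the average and \citet{LWC26} for the last iterate with decaying steps. Theorem~\ref{thm:lower} shows that, in the worst case, further passes cannot improve it as long as the output is linear.

Under a condition of the form \eqref{eq:emb}, \citet{PRB18} proved the rate \eqref{eq:rate1} for averaged multi-pass SGM on hard problems with $2\zeta+\gamma>\mu$, and essentially $m^{-2\zeta/\mu}$ otherwise. The same threshold appears for ridge regression and spectral algorithms \citep{FS20,ZLL24}. Theorem~\ref{thm:avg} uses the same order of passes as \citet{PRB18}, with no embedding condition and no threshold. Theorem~\ref{thm:lower} shows that the exponent $2\zeta/\mu$ is sharp for $H$-valued estimators.

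Clipping is an old device \citep{GKKW02}, and \citet{SHS09} used it for ridge regression together with an embedding condition. The result closest to \eqref{eq:rate1} is that of \citet{JCO19}, who obtained the same rate in expectation by clipping a ridge estimator trained on a subsample of random size. They assume bounded outputs, $f_H=f_\rho$, $\zeta\le1/2$ and $\tr\cL^\gamma<\infty$. Theorem~\ref{thm:main} needs none of these and answers their question about SGM. They also conjectured that the randomization is unnecessary. Our proof confirms this: \eqref{eq:oracle}, without its last term, holds for clipped ridge regression with any $\lambda>0$.

In finite dimension, \citet{MVZ21} proved an exact oracle inequality for clipped least squares. Lower bounds for linear predictors caused by rare inputs, and gaps between linear and non-linear predictors, appear in \citet{Sha15} and \citet{VZ23}. Theorem~\ref{thm:lower} builds on that idea, but has to respect the regularity and capacity assumptions with $f_H=f_\rho$.

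Our upper bounds hold in expectation, whereas those of \citet{LR17} hold with high probability over the sample. Markov's inequality converts ours into bounds with confidence $1-\delta$, at the price of a factor $1/\delta$, whenever the excess risk is non-negative. This covers the unclipped iterates, and the clipped ones if $f_H=f_\rho$. We do not claim a logarithmic dependence on $\delta$. Clipping requires a known bound $M$, and the stopping times depend on $\zeta$ and $\gamma$.

\subsection{Proof Sketch (Error Decomposition)}
Equip $\R^m$ with the norm $\|a\|_m^2=\frac1m\sum_ia_i^2$. For a function $f$, $\|f\|_m$ refers to its values on $\bx$. Let $\TX=\frac1m\sum_ix_i\otimes x_i$ and
\[
\|\omega\|_\bx^2=\la\omega,\TX\omega\ra,\qquad\|\omega\|_{\bx,\lambda}^2=\|\omega\|_\bx^2+\lambda\|\omega\|^2 .
\]
For deterministic $w\in H$ and $\lambda>0$, define
\[
\Delta(\omega)=\|\cS\omega-f_\rho\|_m^2-\|\cS w-f_\rho\|_m^2+\tfrac18\|\omega-w\|_{\bx,\lambda}^2 .
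\]
\begin{pro}\label{pro:dec}
Under Assumption~\ref{as:moment}, let $\omega$ be a random element of $H$, depending arbitrarily on the sample, with $\E\|\omega\|^2<\infty$. Then
\begin{equation}\label{eq:transfer}
\E\,\cE(\pi\omega)-\cE(w)\le\E\Delta(\omega)+3600M^2\cD(\lambda)/m .
\end{equation}
Moreover, with $\nu=\E[\omega|\bz]$ and $\tilde\nu=\E[\omega|\bx]$,
\begin{equation}\label{eq:dec}
\E\Delta(\omega)\le\E\Delta(\tilde\nu)+\tfrac98\E\|\nu-\tilde\nu\|_{\bx,\lambda}^2+\tfrac98\E\|\omega-\nu\|_{\bx,\lambda}^2 .
\end{equation}
\end{pro}
Following \citet{LR17}, who introduced the comparison of SGM with batch GM, we call the three terms of \eqref{eq:dec} the bias, the sample variance and the computational variance. Here all three are measured in empirical norms, and are bounded by spectral calculus for $\TX$.

The passage to the population happens in \eqref{eq:transfer}. Its proof combines PAC-Bayesian smoothing by Gaussian measures \citep{AC11,Oli16} with a quadratic offset term \citep{LRS15}, applied to a smoothly clipped loss. The use of offset terms for early stopping is due to \citet{VKR20}.

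\section{Preliminary Analysis}\label{sec:prelim}

\subsection{Notation and Basic Estimates}
Let $\SX\omega=(\la\omega,x_i\ra)_{i\in[m]}$, so that $\SX^*a=\frac1m\sum_ia_ix_i$ and $\TX=\SX^*\SX$. Put $\cN_\bx(\lambda)=\tr(\TX(\TX+\lambda)^{-1})$. Writing this trace in an eigenbasis of $\cT$, and applying Jensen's inequality twice to the concave map $s\mapsto s/(s+\lambda)$, gives
\begin{equation}\label{eq:N}
\E\,\cN_\bx(\lambda)\le\cN(\lambda).
\end{equation}
For $q\in[0,1]$, the numbers $(1-q)q^j$, $j\ge0$, are non-increasing and sum to at most one. Hence, for $1\le k\le n$,
\begin{equation}\label{eq:q}
(1-q)\sum_{j=0}^{n-1}q^{2j}\le1,\qquad(1-q)q^{2(k-1)}\le\frac1k,\qquad q^{k-1}-q^n\le\frac{n-k+1}{n}.
\end{equation}

From now on $\eta\kappa^2\le1$ and $A=I-\eta\TX$, so that $0\preceq A\preceq I$. We call $G:[0,1/\eta]\to\R$ a \emph{filter at level} $\lambda$ if its residual $r(s)=1-sG(s)$ satisfies $0\le r\le\lambda G\le1$. Since $r+sG=1$, this implies
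\begin{equation}\label{eq:filter}
1\le(s+\lambda)G(s)\le2,\qquad(s+\lambda)r(s)\le\lambda .
\end{equation}
Let $G_k(s)=\eta\sum_{j=0}^{k-1}(1-\eta s)^j$, with $G_0=0$, so that $\nu_{k+1}=G_k(\TX)\SX^*\by$. Let $\bar G=\frac1t\sum_{k=1}^tG_k$.

\begin{lem}\label{lem:filter}
The functions $G_t$, $\bar G$ and $s\mapsto1/(s+\lambda)$ are filters at levels $1/(\eta t)$, $2/(\eta(t+1))$ and $\lambda$, respectively.
\end{lem}
\begin{proof}
Put $q=1-\eta s$. The residual of $G_t$ is $q^t$, and $\eta tq^t\le G_t\le\eta t$. The residual of $\bar G=\frac\eta t\sum_{j=0}^{t-1}(t-j)q^j$ is $\bar r=\frac1t\sum_{k=1}^tq^k$. Clearly $\bar G\le\eta(t+1)/2$, and Chebyshev's sum inequality gives $\bar G\ge\frac{\eta(t+1)}{2}\cdot\frac1t\sum_{j=0}^{t-1}q^j\ge\frac{\eta(t+1)}2\bar r$. For the last function, $r=\lambda G\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:dec}}
Given $\bx$, the function $\Delta$ is quadratic, with second-order part at most $\frac98\|\cdot\|_{\bx,\lambda}^2$. Conditioning on $\bz$ and then on $\bx$ proves \eqref{eq:dec}.

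For \eqref{eq:transfer}, we may rescale $y$, $\omega$ and $w$ so that $M=1$, and hence $|f_\rho|\le1$. Write $P$ and $P_m$ for averages over $\rho_X$ and over $\bx$.

\emph{Step 1: a smooth loss.} Define $\psi$ by $\psi(0)=0$ and $\psi'(a)=\min\{1,(2-|a|)_+\}$. It is $1$-Lipschitz and equals the identity on $[-1,1]$. Also $|\psi|\le3/2$, and $|\psi''|\le1$ almost everywhere. For $|f|\le1$, the map $a\mapsto(\psi(a)-f)^2$ has a Lipschitz derivative, and its second derivative $2\psi'^2+2(\psi-f)\psi''$ is at least $-5$. Thus
\begin{equation}\label{eq:convex}
a\mapsto(\psi(a)-f)^2+\tfrac52a^2\quad\text{is convex}.
\end{equation}
For $\theta\in H$, let $\ell_\theta=(\psi(\cS\theta)-f_\rho)^2$ and $d_\theta=\psi(\cS\theta)-\psi(\cS w)$. Since $\psi(a)$ lies between $a$ and its clipped value, we have pointwise
\begin{equation}\label{eq:sandwich}
(\pi\theta-f_\rho)^2\le\ell_\theta\le(\cS\theta-f_\rho)^2,\qquad|d_\theta|\le\min\{3,|\cS(\theta-w)|\},\qquad|\ell_\theta-\ell_w|\le5|d_\theta| .
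\end{equation}

\emph{Step 2: an exponential moment.} Let $W_\theta=\ell_\theta-\ell_w+d_\theta^2/8$ and $\beta=1/240$. Then $|W_\theta|\le(5+\frac38)|d_\theta|$, so $W_\theta^2\le29d_\theta^2$ and $\beta|W_\theta|\le1$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, and $29\beta\le1/8$,
\[
Pe^{-\beta W_\theta}\le1-\beta P(\ell_\theta-\ell_w)-\beta(\tfrac18-29\beta)Pd_\theta^2\le e^{-\beta P(\ell_\theta-\ell_w)} .
\]
By independence, $Z_\theta=\beta m[P(\ell_\theta-\ell_w)-P_mW_\theta]$ satisfies $\E e^{Z_\theta}\le1$ for each fixed $\theta$. For a fixed probability measure $Q_0$ and a random one $Q$, the Donsker--Varadhan inequality reads
\[
\int Z_\theta\,dQ\le\mathrm{KL}(Q\|Q_0)+\log\int e^{Z_\theta}dQ_0 .
\]
The last term has non-positive expectation, by Jensen's inequality and Fubini's theorem. As $\E P_m\ell_w=P\ell_w$, we obtain
\begin{equation}\label{eq:pb}
\E\int P\ell_\theta\,dQ\le\E\int P_m\big(\ell_\theta+\tfrac18d_\theta^2\big)\,dQ+\frac{240}{m}\E\,\mathrm{KL}(Q\|Q_0).
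\end{equation}

\emph{Step 3: Gaussian smoothing.} Fix an orthonormal eigenbasis of $\cT$. Let $H_n$ be the span of its first $n$ vectors, and $\Pi_n$ the projection onto $H_n$. Suppose first that $\omega-w\in H_n$. On the affine space $w+H_n$, take
\[
Q_0=N\big(w,\tfrac{960}{m}\lambda^{-1}I\big),\qquad Q=N\big(\omega,\tfrac{960}{m}(\cT+\lambda)^{-1}\big).
\]
The formula for the divergence between Gaussian measures gives
\[
\frac{240}m\mathrm{KL}(Q\|Q_0)=\frac\lambda8\|\omega-w\|^2+\frac{120}m\sum_{j\le n}\Big[\log\Big(1+\frac{\sigma_j}\lambda\Big)-\frac{\sigma_j}{\sigma_j+\lambda}\Big]\le\frac\lambda8\|\omega-w\|^2+\frac{120\,\cD(\lambda)}m .
\]
Under $Q$, the variable $\la\theta,x\ra$ has mean $\la\omega,x\ra$ and variance $\tau(x)=\frac{960}m\|(\cT+\lambda)^{-1/2}\Pi_nx\|^2$. The function $\tau$ is deterministic, and $\E P_m\tau=P\tau\le960\,\cN(\lambda)/m$. By \eqref{eq:convex} and \eqref{eq:sandwich},
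\begin{align*}
\int P\ell_\theta\,dQ&\ge P\ell_\omega-\tfrac52P\tau\ge\|\pi\omega-f_\rho\|_\rho^2-\tfrac52P\tau,\\
\int P_m\big(\ell_\theta+\tfrac18d_\theta^2\big)\,dQ&\le\|\cS\omega-f_\rho\|_m^2+\tfrac18\|\omega-w\|_\bx^2+\tfrac98P_m\tau .
\end{align*}
Insert these bounds in \eqref{eq:pb}, and subtract $\|\cS w-f_\rho\|_\rho^2=\E\|\cS w-f_\rho\|_m^2$. Since $\cN\le\cD$ and $(\frac52+\frac98)960+120=3600$, this gives \eqref{eq:transfer}. For general $\omega$, apply the result to $w+\Pi_n(\omega-w)$ and let $n\to\infty$, using dominated convergence.\qed

\section{Estimating Bias and Sample Variance}

\subsection{Bias}
For $w\in H$, put $\xi=\frac1m\sum_i(f_\rho(x_i)-\la w,x_i\ra)x_i$. The next lemma shows that $\xi$ enters the bias with a negative sign, so that no concentration inequality is needed for it.

\begin{lem}\label{lem:offset}
Let $G$ be a filter at level $\lambda$ with residual $r$, and let $\tilde\nu=G(\TX)\frac1m\sum_if_\rho(x_i)x_i$. Then
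\[
\Delta(\tilde\nu)+\tfrac12\la\xi,G(\TX)\xi\ra\le\tfrac54\|r(\TX)w\|_{\bx,\lambda}^2\le\tfrac54\lambda\|w\|^2 .
\]
\end{lem}
\begin{proof}
Let $u=\tilde\nu-w=G(\TX)\xi-r(\TX)w$. Expanding the squares gives $\Delta(\tilde\nu)=\|u\|_\bx^2-2\la u,\xi\ra+\frac18\|u\|_{\bx,\lambda}^2$. Consider one coordinate in an eigenbasis of $\TX$, with eigenvalue $s$, and use the same letters for the coordinates. Then
\[
su^2-2u\xi=-G(1+r)\xi^2+2r^2w\xi+sr^2w^2\le-G\xi^2+(s+\lambda)r^2w^2,
\]
because $2r^2w\xi\le rG\xi^2+r^3w^2/G$ and $r/G\le\lambda$. By \eqref{eq:filter},
\[
\tfrac18(s+\lambda)u^2\le\tfrac14(s+\lambda)(G^2\xi^2+r^2w^2)\le\tfrac12G\xi^2+\tfrac14(s+\lambda)r^2w^2 .
\]
Adding these and summing over coordinates proves the first inequality. The second follows from \eqref{eq:filter} and $r\le1$.
\end{proof}

We now choose $w$ under Assumption~\ref{as:source}. If $\zeta\le1/2$, take $w=(\cT+\lambda)^{-1}\cS^*f_H$, for which
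\begin{equation}\label{eq:approx}
\|\cS w-f_H\|_\rho^2+\lambda\|w\|^2=\lambda\la f_H,(\cL+\lambda)^{-1}f_H\ra_\rho\le R^2\lambda^{2\zeta}.
\end{equation}
If $\zeta>1/2$, the polar decomposition of $\cS$ gives $f_H=\cS w$ with $w=\cT^{\zeta-1/2}g'$ and $\|g'\|\le R$. We then take this $w$.

\begin{lem}\label{lem:bias}
Let $\lambda=1/(\eta t)$ and $\Gamma=R^2(\lambda^{2\zeta}+\kappa^{4\zeta}/m)$. The above $w$ satisfies
\[
\|\cS w-f_H\|_\rho^2+\E\|A^tw\|_{\bx,\lambda}^2\le C_\zeta\Gamma .
\]
If $\lambda\ge\kappa^2/m$, then also $\kappa^2\|w\|^2/m\le\Gamma$.
\end{lem}
\begin{proof}
For $\zeta\le1/2$, both claims follow from \eqref{eq:approx} and $\|A^tw\|_{\bx,\lambda}^2\le\lambda\|w\|^2$.

Let $\zeta>1/2$. Then $\kappa^2\|w\|^2\le R^2\kappa^{4\zeta}$, which gives the second claim. Put $n=\lceil\zeta-1/2\rceil$ and $w_j=(\cT+\lambda)^{-j}w$. Iterating $w_{j-1}=(\TX+\lambda)w_j+(\cT-\TX)w_j$ yields
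\[
w=(\TX+\lambda)^nw_n+\sum_{j=1}^n(\TX+\lambda)^{j-1}(\cT-\TX)w_j .
\]
Since $(1-\eta s)^t\le e^{-s/\lambda}$, we have $\|(\TX+\lambda)^{j-1/2}A^t\|\le C_\zeta\lambda^{j-1/2}$ for $j\in[n+1]$. Therefore
\[
\|A^tw\|_{\bx,\lambda}^2\le C_\zeta\Big(\lambda^{2n+1}\|w_n\|^2+\sum_{j=1}^n\lambda^{2j-1}\|(\cT-\TX)w_j\|^2\Big).
\]
As $\|w_n\|\le R\lambda^{\zeta-1/2-n}$, the first term in the bracket is at most $R^2\lambda^{2\zeta}$. By independence,
\[
\lambda^{2j-1}\E\|(\cT-\TX)w_j\|^2\le\frac{\kappa^2}m\lambda^{2j-1}\la w,\cT(\cT+\lambda)^{-2j}w\ra\le\frac{\kappa^2\|w\|^2}m\le\frac{R^2\kappa^{4\zeta}}m .\qedhere
\]
\end{proof}

\subsection{Sample Variance}
\begin{lem}\label{lem:sample}
Under Assumption~\ref{as:moment}, let $G$ be a filter at level $\lambda$, $\nu=G(\TX)\SX^*\by$ and $\tilde\nu=\E[\nu|\bx]$. Then $\E\|\nu-\tilde\nu\|_{\bx,\lambda}^2\le4M^2\cN(\lambda)/m$.
\end{lem}
\begin{proof}
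Given $\bx$, the variables $y_i-f_\rho(x_i)$ are independent and centered, with variance at most $M^2$. Hence, by \eqref{eq:filter},
\[
\E[\|\nu-\tilde\nu\|_{\bx,\lambda}^2\,|\,\bx]\le\frac{M^2}m\tr\big((\TX+\lambda)G(\TX)^2\TX\big)\le\frac{4M^2}m\cN_\bx(\lambda).
\]
It remains to apply \eqref{eq:N}.
\end{proof}

\section{Estimating Computational Variance}
Let $\E_\J$ denote expectation given $\bz$, and put $v_k=\omega_k-\nu_k$. Then $v_1=0$ and $v_{k+1}=Av_k+\eta\chi_k$, where $\chi_k$ is the full gradient $\TX\omega_k-\SX^*\by$ minus its mini-batch estimate. Given $\bz$, the $\chi_k$ are martingale differences. In particular $\E_\J\omega_k=\nu_k$. Define
\[
\Sigma_k=\E_\J[v_k\otimes v_k],\qquad e_k=\SX\nu_k-\by=-(I-\eta\SX\SX^*)^{k-1}\by .
\]
The $b$ draws in a mini-batch are independent, and $\E_\J(\la\omega_k,x_i\ra-y_i)^2=e_{k,i}^2+\la x_i,\Sigma_kx_i\ra$. Thus
\begin{equation}\label{eq:cov}
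\Sigma_{k+1}=A\Sigma_kA+\eta^2\E_\J[\chi_k\otimes\chi_k],\qquad
\E_\J[\chi_k\otimes\chi_k]\preceq\frac1{bm}\sum_{i=1}^m\big(e_{k,i}^2+\la x_i,\Sigma_kx_i\ra\big)x_i\otimes x_i .
\end{equation}

\subsection{The Last Iterate}
\begin{pro}\label{pro:last}
Under \eqref{eq:step}, with $\lambda=1/(\eta t)$, we have $\E_\J\|\omega_{t+1}-\nu_{t+1}\|_{\bx,\lambda}^2\le13\alpha\|\by\|_m^2$.
\end{pro}
\begin{proof}
Let $U_k=\tr(\TX\Sigma_k)$ and $Y=\|\by\|_m^2$. Fix $n\in[t]$. By \eqref{eq:cov},
\[
U_{n+1}\le\frac1m\sum_{k=1}^n\sum_{i=1}^ma_{k,i}\big(e_{k,i}^2+\la x_i,\Sigma_kx_i\ra\big),\qquad a_{k,i}=\frac{\eta^2}b\la x_i,\TX A^{2(n-k)}x_i\ra .
\]
The three inequalities in \eqref{eq:q} give, respectively,
\[
\sum_{k=1}^na_{k,i}\le\alpha,\qquad a_{k,i}\le\frac\alpha{n-k+1},\qquad\|e_k-e_{n+1}\|_m^2\le\Big(\frac{n-k+1}n\Big)^2Y .
\]
Using $e_{k,i}^2\le2e_{n+1,i}^2+2(e_{k,i}-e_{n+1,i})^2$ and $\|e_{n+1}\|_m^2\le Y$, we get
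\[
U_{n+1}\le2\alpha Y+2\alpha Y\sum_{k=1}^n\frac{n-k+1}{n^2}+\alpha\sum_{k=1}^n\frac{U_k}{n-k+1}\le4\alpha Y+\frac12\max_{k\le n}U_k .
\]
Since $U_1=0$, induction shows that $U_k\le8\alpha Y\le4Y$ for all $k\le t+1$. Taking traces in \eqref{eq:cov},
\[
\lambda\tr\Sigma_{t+1}\le\lambda\eta\alpha\sum_{k=1}^t(\|e_k\|_m^2+U_k)\le5\alpha Y .
\]
The quantity to be bounded is $U_{t+1}+\lambda\tr\Sigma_{t+1}$.
\end{proof}

\subsection{The Averaged Iterate}
Let $B=M+\|f_H\|_\infty$, so that $\E[(y-f_H(x))^2|x]\le B^2$. Let $\bar\nu_t=\E_\J\bar\omega_t=\bar G(\TX)\SX^*\by$. As in analyses of one-pass SGM \citep[e.g.,][]{JKKNS18}, we dominate part of the covariance by a multiple of the identity.

\begin{pro}\label{pro:avg}
Under Assumption~\ref{as:moment}, let $\alpha\le1/2$ and $\lambda=2/(\eta(t+1))$. For any $w\in H$,
\[
\E\|\bar\omega_t-\bar\nu_t\|_{\bx,\lambda}^2\le\frac{36B^2\cN(\lambda)}{bt}+108\alpha\Big(\frac{M^2\cN(\lambda)}m+\|\cS w-f_H\|_\rho^2+\lambda\|w\|^2+3\,\E\la\xi,\bar G(\TX)\xi\ra\Big).
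\]
\end{pro}
\begin{proof}
Let $d_{k,i}=2\E[(\la\nu_k,x_i\ra-f_H(x_i))^2|\bx]$ and $\bar d_k=\frac1m\sum_id_{k,i}$. Then $\E[e_{k,i}^2|\bx]\le2B^2+d_{k,i}$. Define $F_1=0$ and
\[
F_{k+1}=AF_kA+\frac{\eta^2}{bm}\sum_{i=1}^m\big(d_{k,i}+\la x_i,F_kx_i\ra\big)x_i\otimes x_i .
\]
Since $A^2+2\alpha\eta\TX\preceq I$, induction in \eqref{eq:cov} gives $\E[\Sigma_k|\bx]\preceq2B^2\kappa^{-2}I+F_k$. Also,
\[
\tr F_{k+1}\le\tr F_k-\eta\tr(\TX F_k)+\eta\alpha\big(\bar d_k+\tr(\TX F_k)\big),
\]
and summing over $k$ gives $\sum_{k\le t}\tr(\TX F_k)\le\sum_{k\le t}\bar d_k$.

We have $\bar\omega_t-\bar\nu_t=\frac1t\sum_{k=1}^tG_{t-k+1}(\TX)\chi_k$, and $(s+\lambda)G_k(s)\le1+\lambda\eta t\le3$ for $k\le t$. The numbers $\Lambda_i=\la x_i,(\TX+\lambda)^{-1}x_i\ra$ are at most $\kappa^2\eta t$ and have average $\cN_\bx(\lambda)$. By \eqref{eq:cov},
\begin{align}
\E[\|\bar\omega_t-\bar\nu_t\|_{\bx,\lambda}^2\,|\,\bx]&\le\frac9{t^2bm}\sum_{k=1}^t\sum_{i=1}^m\Lambda_i\big(4B^2+d_{k,i}+\la x_i,F_kx_i\ra\big)\notag\\
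&\le\frac{36B^2\cN_\bx(\lambda)}{bt}+\frac{18\alpha}t\sum_{k=1}^t\bar d_k .\label{eq:avg}
\end{align}
To bound $\bar d_k$, note that $\E[\nu_k|\bx]=w+G_{k-1}(\TX)\xi-A^{k-1}w$. Moreover, $sG_{k-1}^2\le G_{k-1}\le3/(s+\lambda)\le3\bar G$ by \eqref{eq:filter}. Treating the conditional variance as in Lemma~\ref{lem:sample}, we find
\[
\tfrac12\bar d_k\le\frac{3M^2\cN_\bx(\lambda)}m+3\|\cS w-f_H\|_m^2+9\la\xi,\bar G(\TX)\xi\ra+3\|A^{k-1}w\|_\bx^2 .
\]
Finally, $\frac1t\sum_{k\le t}\|A^{k-1}w\|_\bx^2\le\|w\|^2/(\eta t)\le\lambda\|w\|^2$ by \eqref{eq:q}. Substitute in \eqref{eq:avg}, take expectations and use \eqref{eq:N}.
\end{proof}

\section{Deriving Total Error Bounds}\label{sec:total}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{pro:dec} to $\omega_{t+1}$. Bound the three terms of \eqref{eq:dec} by Lemmas~\ref{lem:offset} and~\ref{lem:sample} with $G=G_t$, and by Proposition~\ref{pro:last}. As $\E\|\by\|_m^2\le M^2$, for every $w\in H$,
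\[
\E\,\cE(\pi\omega_{t+1})\le\cE(w)+\tfrac54\E\|A^tw\|_{\bx,\lambda}^2+\big(3600+\tfrac92\big)\frac{M^2\cD(\lambda)}m+\tfrac{117}8M^2\alpha .
\]
Now \eqref{eq:oracle} follows from $\|A^tw\|_{\bx,\lambda}^2\le\lambda\|w\|^2$, and \eqref{eq:main} from Lemma~\ref{lem:bias} and \eqref{eq:D}.
\end{proof}
For batch GM the computational variance is zero. The same is true of ridge regression, whose filter is $1/(s+\lambda)$. This justifies the claims made about their clipped versions in Section~\ref{sec:main}.

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Take $\lambda=2/(\eta(t+1))$ and $w$ as in \eqref{eq:approx}. Apply Proposition~\ref{pro:dec} to $\bar\omega_t$, and then Lemmas~\ref{lem:offset} and~\ref{lem:sample} with $G=\bar G$, and Proposition~\ref{pro:avg}. The non-negative quantity $\E\la\xi,\bar G(\TX)\xi\ra$ has total coefficient $\frac98\cdot324\alpha-\frac12<0$, so it can be dropped. The remaining terms bound the excess risk by a numerical constant times
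\[
R^2\lambda^{2\zeta}+\frac{M^2\cD(\lambda)}m+\frac{B^2\cN(\lambda)}{bt}.
\]
We conclude by \eqref{eq:D} and $1\le\lambda\eta t\le2$.
\end{proof}

\section{Convergence without Clipping}\label{sec:unclipped}
For batch GM we use a leave-one-out argument, in the spirit of those of \citet{Zha03} and \citet{MR22} for ridge regression. For the computational variance we use the following result of \citet{RCR15}, in the form given in \citet[Section~5.2]{LR17}.

\begin{lem}\label{lem:rudi}
Let $\delta\in]0,1[$ and $\frac{9\kappa^2}m\log\frac m\delta\le\lambda_0\le\|\cT\|$. With probability at least $1-\delta$, $\|(\TX+\lambda_0)^{-1/2}\cT^{1/2}\|\le2$.
\end{lem}
The conclusion is trivially true when $\lambda_0>\|\cT\|$.

\begin{proof}[Proof of Theorem~\ref{thm:unclipped}]
Let $\lambda=1/(\eta t)\ge\kappa^2/m$. Since $\E_\J\omega_{t+1}=\nu_{t+1}$, the expected excess risk equals $\E\|\cS\nu_{t+1}-f_H\|_\rho^2+\E\|\cS v_{t+1}\|_\rho^2$.

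\emph{Step 1: computational variance.} Let $\Theta=\|(\TX+\lambda)^{-1/2}\cT^{1/2}\|^2$, which is always at most $\kappa^2/\lambda\le m$. For $m\ge2$, Lemma~\ref{lem:rudi} with $\delta=1/m$ and $\lambda_0=18\kappa^2(\log m)/m$ gives $\E\Theta\le4(1+\lambda_0/\lambda)+1$. This bound is trivial for $m=1$. As $\Theta$ depends only on $\bx$, Proposition~\ref{pro:last} yields
\[
\E\|\cS v_{t+1}\|_\rho^2\le\E\big[\Theta\|v_{t+1}\|_{\bx,\lambda}^2\big]\le13\alpha M^2\Big(5+\frac{72\kappa^2\eta t\log m}m\Big).
\]

\emph{Step 2: adding a point.} Draw an independent $(x_0,y_0)\sim\rho$. Put
\[
\epsilon_i=y_i-f_H(x_i),\qquad\cT_+=\TX+\tfrac1mx_0\otimes x_0,\qquad h=\tfrac1m\la x_0,(\TX+\lambda)^{-1}x_0\ra\le1 .
\]
The Sherman--Morrison formula gives $\frac1m\la x_0,(\cT_++\lambda)^{-1}x_0\ra=h/(1+h)\ge h/2$. By exchangeability and \eqref{eq:N} for $m+1$ points,
\[
\E h\le\frac2{m+1}\E\tr\big(\cT_+(\cT_++\lambda)^{-1}\big)\le\frac2{m+1}\cN\Big(\frac{m\lambda}{m+1}\Big)\le\frac{2\cN(\lambda)}m .
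\]
Consequently,
\begin{equation}\label{eq:h}
\E[h^2\epsilon_0^2]\le\E[h\epsilon_0^2]\le2B^2\cN(\lambda)/m .
\end{equation}
Let $\xi_+=\frac1m\sum_{i=0}^m\epsilon_ix_i$, $u_+=(\cT_++\lambda)^{-1}\xi_+$ and $V=\frac m{m+1}\E\la\xi_+,u_+\ra$. By exchangeability, $V=\E[\epsilon_0\la u_+,x_0\ra]$ and $\E\la u_+,x_0\ra^2\le V$. With $u=(\TX+\lambda)^{-1}\frac1m\sum_{i=1}^m\epsilon_ix_i$, we have
\[
(\TX+\lambda)(u_+-u)=\tfrac1m(\epsilon_0-\la u_+,x_0\ra)x_0 .
\]
Moreover, $\E[\epsilon_0\la u,x_0\ra]=0$, because $u$ is independent of $(x_0,y_0)$ and $\E[\epsilon_0x_0]=0$. Therefore
\[
V=\E[h\epsilon_0(\epsilon_0-\la u_+,x_0\ra)]\le\E[h\epsilon_0^2]+\tfrac12\E[h^2\epsilon_0^2]+\tfrac12V,
\]
and so $V\le6B^2\cN(\lambda)/m$.

\emph{Step 3: errors at the training points.} Let $\nu_k^+=G_{k-1}(\cT_+)\frac1m\sum_{i=0}^my_ix_i$. This is batch GM on the $m+1$ points, with step-size $\eta(m+1)/m\le\kappa^{-2}$. Its level at time $t$ is $m\lambda/(m+1)\ge\kappa^2/(m+1)$. Take $w$ from Lemma~\ref{lem:bias} for this sample size and step-size, and let $\Gamma=R^2(\lambda^{2\zeta}+\kappa^{4\zeta}/m)$.

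Put $\delta_k=\la\nu_k^+,x_0\ra-f_H(x_0)$, and write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. By exchangeability, $\|\delta_k\|_2^2=\E\|\cS\nu_k^+-f_H\|_{m+1}^2$. Split each $y_i$ into $\la w,x_i\ra$, $(f_H-\cS w)(x_i)$ and $\epsilon_i$. For the second part, use that the map from outputs to training residuals is a contraction. For the third, use $sG_{k-1}^2\le G_t\le2/(s+\lambda)$. This gives, for $k\le t+1$,
\begin{equation}\label{eq:delta}
\|\delta_k\|_2\le\big(\E\|\cS(I-\eta\cT_+)^{k-1}w\|_{m+1}^2\big)^{1/2}+\|\cS w-f_H\|_\rho+\sqrt{2V}.
\end{equation}
The first term is at most $\|w\|/\sqrt{\eta k}$ by \eqref{eq:q}. For $k=t+1$ it is also at most $\sqrt{C_\zeta\Gamma}$, by Lemma~\ref{lem:bias}.

\emph{Step 4: removing the point.} Subtracting the two recursions gives
\[
\nu_{k+1}-\nu_{k+1}^+=A(\nu_k-\nu_k^+)+\tfrac\eta m(\delta_k-\epsilon_0)x_0 .
\]
Hence
\[
\la\nu_{t+1},x_0\ra-f_H(x_0)=\delta_{t+1}+\sum_{k=1}^ta_k(\delta_k-\epsilon_0),\qquad a_k=\tfrac\eta m\la x_0,A^{t-k}x_0\ra .
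\]
Here $0\le a_k\le\eta\kappa^2/m\le1/t$, and $\sum_ka_k=\frac1m\la x_0,G_t(\TX)x_0\ra\le2h$. It follows that
\[
\big(\E\|\cS\nu_{t+1}-f_H\|_\rho^2\big)^{1/2}\le\|\delta_{t+1}\|_2+\frac{\eta\kappa^2}m\sum_{k=1}^t\|\delta_k\|_2+2\|h\epsilon_0\|_2 .
\]
By the second claim of Lemma~\ref{lem:bias}, $\frac{\eta\kappa^2}m\sum_{k\le t}\|w\|/\sqrt{\eta k}\le2\kappa\|w\|/\sqrt m\le2\sqrt{2\Gamma}$. Together with \eqref{eq:h}, \eqref{eq:delta} and the bound on $V$, this shows that
\[
\E\|\cS\nu_{t+1}-f_H\|_\rho^2\le C_\zeta\big(\Gamma+B^2\cN(\lambda)/m\big).
\]
By Assumption~\ref{as:capacity}, this is the bound for batch GM. Adding Step 1 gives the bound for SGM.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:sgm} and~\ref{cor:gm}]
We have $\eta\kappa^2\le1/2$ and $p/2\le\eta\kappa^2t\le p$. For SGM, $\alpha=1/(2m)$, so \eqref{eq:step} reduces to $1+\log t\le m$, which holds for $m\ge m_0(\zeta,\gamma)$. In part 2 we also have $p\le m$. Now apply Theorems~\ref{thm:main} and~\ref{thm:unclipped}. The terms involving $\eta/b$ are $O(\log(2m)/m)$, and are absorbed because both exponents are smaller than one. Optimality follows from parts 1 and 2 of Theorem~\ref{thm:lower}, with $\mu=1$.
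\end{proof}

\section{Deriving Lower Bounds}\label{sec:lower}
We first make two reductions. Since $\cN(\lambda)\le\lambda^{-\gamma}\sum_j\sigma_j^\gamma$, a bound on $\sum_j\sigma_j^\gamma$ verifies Assumption~\ref{as:capacity}. Next, replacing $(x,y)$ by $(ax,a'y)$ multiplies $c_\gamma$ by $a^{2\gamma}$, the left side of \eqref{eq:emb} by $a^\mu$, $R$ by $a'a^{-2\zeta}$, and the excess risks by $a'^2$. We may choose $a$ small and then $a'$ small. It therefore suffices to verify the conditions defining $\cP$ or $\cP_\mu$ with some constants depending only on $\zeta,\gamma,\mu$. Below, $u_1,u_1',u_2,u_2',\dots$ are orthonormal vectors in $H$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
We use Assouad's method. Let $n=\lceil m^{\gamma/(2\zeta+\gamma)}\rceil$ and $\phi=n^{-\zeta/\gamma}/4$. Let $x$ be uniform on the points $n^{(1-1/\gamma)/2}u_j$, $j\in[n]$. At the $j$-th point, let $y\in\{-1,1\}$ have mean $s_j\phi$, where $s\in\{-1,1\}^n$. Then $\cL=n^{-1/\gamma}I$, so that $f_H=f_\rho$, $\sum_j\sigma_j^\gamma=1$ and $\|\cL^{-\zeta}f_\rho\|_\rho\le1$.

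For two sign vectors differing in one coordinate, the Kullback--Leibler divergence between the laws of the sample is
\[
\frac mn\phi\log\frac{1+\phi}{1-\phi}\le\frac{3m\phi^2}n\le\frac3{16}.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. So, for uniformly random $s$, the sign of $\hat f$ at the $j$-th point differs from $s_j$ with probability at least $1/4$. The average excess risk is then at least $\phi^2/4\ge c\,m^{-2\zeta/(2\zeta+\gamma)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, parts 2 and 3]
\emph{The distributions.} Let $\vartheta=2\zeta/\mu\le1$. For $j\ge1$, set
\[
p_j=2^{-j-1},\qquad q_j=c_0p_j^\vartheta,\qquad a_j=p_j^{(1-\vartheta)/2},\qquad\tau_j=p_j^{(1/\mu-1)/2},
\]
where $c_0\in]0,1]$ is chosen so that $\sum_jq_j=1/2$. Given signs $s_j$ and numbers $\phi_j$ with $\sum_j\phi_j^2\le1$, let $\rho$ put
\[
\text{mass }q_j\text{ on }(\tau_ja_ju_j,\ \phi_j),\qquad\text{mass }p_j\text{ on }(\tau_j(u_j+s_ju_j'),\ 0).
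\]
The outputs are noiseless, $|y|\le1$ and $\|x\|^2\le2$. The operator $\cT$ is block diagonal. Its block in the basis $(u_j,u_j')$ is
\[
p_j^{1/\mu}\begin{pmatrix}1+c_0&s_j\\ s_j&1\end{pmatrix}.
\]
The matrix has determinant $c_0$ and trace at most $3$, so the eigenvalues of the block lie in $[c_0p_j^{1/\mu}/3,\ 3p_j^{1/\mu}]$. Hence $\sum_j\sigma_j^\gamma$ is bounded by a constant, and at both inputs of block $j$,
\[
\|\cT^{(\mu-1)/2}x\|^2\le2\tau_j^2\big(c_0p_j^{1/\mu}/3\big)^{\mu-1}\le6/c_0 .
\]
The operator $\cL$ has the same two eigenvalues on the two-dimensional space of functions supported on these inputs. Thus $\cL$ is injective, $f_H=f_\rho$, and
\[
\|\cL^{-\zeta}f_\rho\|_\rho^2\le\sum_j\big(c_0p_j^{1/\mu}/3\big)^{-2\zeta}q_j\phi_j^2\le3 .
\]

\emph{The risk of a linear predictor.} Fix $j=\lfloor\log_2m\rfloor+1$, so that $\frac1{4m}\le p_j\le\frac1{2m}$ and $q_j\ge c_0(4m)^{-\vartheta}$. For $\omega\in H$, put $U=\tau_j\la\omega,u_j\ra$ and $U'=\tau_j\la\omega,u_j'\ra$. Since $q_ja_j^2=c_0p_j\le p_j$,
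\begin{align}
\cE(\omega)-\inf_H\cE&\ge q_j(\phi_j-a_jU)^2+p_j(U+s_jU')^2\notag\\
&\ge q_j\big[(\phi_j-a_jU)^2+(a_jU+s_ja_jU')^2\big]\ge\frac{q_j}2(\phi_j+s_ja_jU')^2 .\label{eq:lower}
\end{align}
Let $\Omega$ be the event that the input $\tau_j(u_j+s_ju_j')$ is absent from the sample. Its probability is $(1-p_j)^m\ge1/2$.

\emph{Part 2.} Take $\phi_j=1$, and $\phi_l=0$, $s_l=1$ for $l\ne j$. Conditionally on $\Omega$, the law of the sample does not depend on $s_j$, and so neither does the law of $\hat\omega$. Averaging \eqref{eq:lower} over $s_j=\pm1$ shows that, for one of the two signs, the expected excess risk is at least $q_j/4\ge c\,m^{-2\zeta/\mu}$.

\emph{Part 3.} Take $\phi_l=1/(2l)$ and $s_l=1$ for all $l$. This distribution does not depend on $m$. On $\Omega$, every sample input is orthogonal to $u_j'$, so $U'=0$ on their span. By \eqref{eq:lower}, the excess risk there is at least $q_j/(8j^2)$, and $j\le\log_2(2m)$.
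\end{proof}

\end{document}
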